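# Locating the Root of a Tree Linear Cascade with Random Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlations of a tree linear cascade determine its tree but are compatible with every root. We show that they can still locate the root when the mechanisms (the coefficient and error variance at each vertex) vary at random. Units may be unknown, error variances unequal, and errors merely uncorrelated.

Suppose the mechanisms lie in an unknown compact set with nonzero coefficients and satisfy excitation and stability conditions. They need not be independent or identically distributed. Then a rule with one sufficiently large tuning constant misorients $O(1)$ edges in expectation, on every tree of every size. The only exception is a set whose mechanisms all preserve one variance, and there no rule has such a guarantee.

For i.i.d. mechanisms with possibly unbounded support, small moments and nonzero Lyapunov exponent, a rule without tuning misorients $O(\log d)$ of the $d-1$ edges unless the law is *balanced*. The order $\log d$ is optimal. When all positive and negative moments exist, balanced laws obey a one-parameter moment identity. This identity excludes every law with a nonconstant error variance independent of the coefficient.

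## I. Introduction

A structural equation model is meant to say which variables drive which. Landolfi and Lall [1] introduced *tree linear cascades*, in which each variable is a multiple of its parent in a rooted tree plus an error. They assume only that the errors are uncorrelated, and they recover the undirected tree as a maximum spanning tree. They also observe that the model can be rewritten from any root. The direction of every edge is therefore left to outside knowledge.

That observation concerns one fixed choice of parameters. A large cascade contains many mechanisms, and rewriting it from the wrong root makes each reversed mechanism depend on its neighbors. We ask when this dependence can be detected from a single correlation matrix, without knowing how the mechanisms were generated.

*a) Bounded mechanisms:* A squared correlation can be near its lowest value only if the variances just upstream were also near their lowest. Downstream there is no such restriction. We turn this asymmetry into a rule for compact sets of mechanisms. Under excitation and stability conditions, its error has an exponential tail that does not depend on the tree, unless all the mechanisms preserve one variance.

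*b) Unbounded mechanisms:* For laws with full support, no pattern of correlations is impossible. If the mechanisms are i.i.d., however, three consecutive edges satisfy an identity that does not involve their law. We call a law *balanced* if the identity also holds backward. For unbalanced laws with small moments and nonzero Lyapunov exponent, testing the identity gives error $O(\log d)$.

*c) Contributions:* The main result is Theorem 1. Together with Section III-B, it determines exactly which compact sets of mechanisms reveal the root under excitation and stability. Theorem 2 gives the logarithmic bound, Theorem 3 constrains the balanced laws that have all moments, and Theorem 4 shows that the logarithm is necessary. In the setting of Theorem 1 with sub-Gaussian errors, $O(\log d)$ samples suffice (Corollary 2).

*d) Outline:* Section II reviews earlier work and Section III defines the model. Sections IV and V treat bounded and unbounded mechanisms. Section VI treats finite samples and Section VII concludes. The supporting lemmas are in the Appendix.

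### A. Notation and preliminaries

Let $(T,r)$ be a nonrandom rooted tree on $\{1,\dots,d\}$, $d\ge2$, with edges directed away from $r$. The parent of $i$ is $\mathrm{pa}_i$, and $\operatorname{dist}$ is graph distance. Rooting $T$ at $\hat r$ misorients exactly $\operatorname{dist}(\hat r,r)$ edges.

On a single directed path from the root, we label the vertices $0=r,1,2,\dots$, and edge $i$ joins $i-1$ to $i$. The positive constants $C$ and $c$ may change from line to line. They never depend on $d$, $T$ or $r$.

## II. Related Work

Spanning tree methods go back to Chow and Liu [2] and do not orient edges. Orientation of linear models usually rests on assumptions about the errors, such as independence with non-Gaussianity [3], mean independence [4], or equal variances [5]. The first two go beyond uncorrelatedness. The third depends on the units of measurement.

The closest work concerns standardized models. Reisach et al. [6] show that, along a chain with i.i.d. parameters and $\mathbb E\log|a|>0$ for the coefficients $a$, the explained fraction of variance tends to one. Ormaniec et al. [7] orient all but one edge of each undirected component of a forest, assuming equal error variances and coefficients of magnitude greater than one. Both results use the growth of variance with depth. Theorem 1 concerns stable cascades, which have no such trend, and it allows unequal error variances.

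Ormaniec et al. also show that standardizing each variable during generation hides the orientation of a forest. That construction is variance preserving in our sense. Theorem 1 is a converse: under its assumptions, there is no other obstruction.

The idea that independent mechanisms reveal direction is established [8]. Guo et al. [9] use it with many environments, and Dhir et al. [10] with specified priors on two variables. Priors that remain independent after reorientation are characterized in [11], [12], for matrices observed with their scales. We have one environment, no specified prior and no scales. Theorem 3 is in the spirit of these characterizations and of Weiss's theorem on reversible linear processes [13].

Rule 2 combines pairwise tests in the manner of Birgé [14]. The lower bound hides one path among many, as in [15].

## III. Random tree linear cascades

### A. Definition

A tree linear cascade satisfies $x_r=e_r$ and $x_i=a_ix_{\mathrm{pa}_i}+e_i$ for $i\ne r$. The errors have mean zero and are uncorrelated. The *mechanism* at $i\neq r$ is $\theta_i=(a_i,s_i)$, where $a_i\neq0$ and $s_i>0$ is the variance of $e_i$. Write $v_i$ for the variance of $x_i$.

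The mechanisms and $v_r$ are random and are drawn once. All statements about moments of $x$ and $e$ are conditional on this draw.

Let $q_i$ be the squared correlation between $x_i$ and its parent. Define $t_i=q_i/(1-q_i)$ and $u_i=a_i^2/s_i$. Then

$$
v_i=a_i^2v_{\mathrm{pa}_i}+s_i=s_i(1+t_i),\qquad t_i=u_iv_{\mathrm{pa}_i}. \tag{1}
$$

Correlations multiply along paths, and they determine $T$ [1]. Rescaling the variables does not change the $q_i$.

**Problem 1 (Root location).** Given the undirected tree $T$ and the squared correlation on each edge, find a vertex $\hat r$ for which $\operatorname{dist}(\hat r,r)$ is small.

### B. Variance-preserving mechanisms hide the root

A set $\Theta$ of mechanisms is *variance preserving* if there is a $v>0$ with $a^2v+s=v$ for all $(a,s)\in\Theta$.

Draw the mechanisms i.i.d. from any law on such a set, and let $v_r=v$. Every variance equals $v$, so the edge correlations are the i.i.d. coefficients. The law of the correlation matrix thus does not depend on $r$ (compare [7]). If $T$ has diameter $D$, then for one of the two ends of a longest path as root, any given rule has error at least $D/2$ with probability at least $1/2$.

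## IV. Bounded mechanisms

### A. Assumptions

Let $\mathcal F_i$ be generated by $v_r$ and the mechanisms on the path from $r$ to $i$. We assume the following for every $i\neq r$.

- **(A1) Boundedness.** The mechanism $\theta_i$ lies in a compact set $\Theta\subset(\mathbb R\setminus\{0\})\times(0,\infty)$, and $1/M\le v_r\le M$.
- **(A2) Excitation.** $\mathbb P(\theta_i\in\cdot\mid\mathcal F_{\mathrm{pa}_i})\ge\pi$ for a fixed measure $\pi$ with support $\Theta$.
- **(A3) Stability.** $\mathbb E(|a_i|^{2p}\mid\mathcal F_{\mathrm{pa}_i})\le\beta$ for fixed $p\in(0,1]$ and $\beta<1$.

For i.i.d. mechanisms with support $\Theta$, independent of $v_r$, (A2) is automatic and (A3) is equivalent to $\mathbb E\log a^2<0$.

The assumptions allow much more. Suppose $|a|<1$ on $\Theta$. Going down the tree, each mechanism may be a fresh draw with probability $1/100$, and otherwise be chosen from $\Theta$ by an adversary who sees the earlier draws. Nothing is assumed about dependence between branches.

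### B. Locating the root

**Rule 1** has an integer parameter $\ell$. Fix a vertex $o$ and a longest path, using $T$ alone. Let $D$ be the length of this path. If $D<3$, return $o$.

1. Take the first $\lfloor D/3\rfloor$ and the last $\lfloor D/3\rfloor$ edges of the path. Let $q_{\rm lo}$ be the larger of the two minima of $q$ on these segments. Let $q_{\rm hi}$ be the smaller of the two maxima.
2. Call an edge of $T$ *low* if $q\le q_{\rm lo}+2^{-\ell^2}$, and *high* if $q\ge q_{\rm hi}-\ell^{-1/2}$.
3. A *descent* is a directed path of $\ell+1$ edges in $(T,o)$ whose first edge is high and whose last edge is low. If there is none, return $o$. Otherwise take a descent whose first edge is farthest from $o$, and return the end of that edge farther from $o$.

**Theorem 1.** *Assume (A1)–(A3), and suppose $\Theta$ is not variance preserving. There is an $\ell_0$, depending only on $\Theta$, such that for each $\ell\ge\ell_0$, Rule 1 satisfies*

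$$
\mathbb P\big(\operatorname{dist}(\hat r,r)\ge k\big)\le Ce^{-ck}\qquad\text{for all }k\ge1
$$

*on every rooted tree. The constants depend only on $\Theta,M,\pi,p,\beta,\ell$. The bound still holds if each input is changed arbitrarily by at most $\eta=2^{-\ell^2}/8$.*

*Proof.* Appendix A defines the extreme long-run values $q_*$ and $q^*$ of the squared correlations. Take $\ell_0$ large enough for Lemmas 1 and 3. The error is at most $D$, so we may assume $k\le D$. By enlarging $C$, we may also assume that $k$ is large.

First we control the thresholds. The longest path is directed away from its vertex nearest to $r$. Hence each segment in step 1 contains a directed path of at least $\lfloor D/3\rfloor/2$ edges. By Lemma 3, except with probability $Ce^{-cD}$, both true minima are below $q_*+\eta$ and both true maxima are above $q^*-\eta$.

One of the segments lies at distance at least $D/6$ from $r$. By Lemma 1(a), its true values lie in $[q_*-\eta,q^*+\eta]$. Allowing for the changed inputs, we get $|q_{\rm lo}-q_*|\le2\eta$ and $|q_{\rm hi}-q^*|\le2\eta$. On this event, the true value $q$ of any edge satisfies

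$$
\begin{aligned}
q\le q_*+\tfrac12\,2^{-\ell^2}&\ \Longrightarrow\ \text{low}\ \Longrightarrow\ q\le q_*+2\cdot2^{-\ell^2},\\
q\ge q^*-\tfrac12\,\ell^{-1/2}&\ \Longrightarrow\ \text{high}\ \Longrightarrow\ q\ge q^*-2\ell^{-1/2}.
\end{aligned}
$$

By Lemma 1(b), no descent is a directed path of $(T,r)$. But a directed path of $(T,o)$ whose first edge is off the path from $o$ to $r$ is also directed in $(T,r)$. So the first edge of every descent lies between $o$ and $r$, and so does $\hat r$.

If $\operatorname{dist}(o,r)<k$, we are done. Otherwise apply Lemma 3 to the first $k$ edges from $r$ toward $o$. Except with probability $Ce^{-ck}$, they contain a low edge followed $\ell$ steps later by a high edge. Read backward, this is a descent. Hence $\operatorname{dist}(\hat r,r)<k$. ∎

The proof takes no union bound over vertices. The theorem is therefore informative even on trees of logarithmic depth.

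The exponential form of the tail cannot be improved in general. Suppose the mechanisms are i.i.d., with an atom of mass $\alpha$ that preserves a constant root variance. Take two candidate roots at distance $2k$. Under either, with probability $\alpha^{2k}$, all mechanisms between them equal the atom. Given this event, the correlations have the same law under both. So any rule errs by at least $k$ with probability at least $\alpha^{2k}/2$ for one of them.

## V. Unbounded mechanisms

In this section we replace (A1)–(A3) by the following.

- **(B)** The mechanisms are i.i.d. with law $\mu$ and are independent of $v_r$. For some $\epsilon>0$, the variables $|a|^{\pm\epsilon}$, $s^{\pm\epsilon}$ and $v_r^{\pm\epsilon}$ are integrable.

Constants may now depend on $\mu$ and on the law of $v_r$. Let $\gamma=\mathbb E\log a^2$ be the Lyapunov exponent.

If $\gamma<0$, then $\mathbb E|a|^{2p}<1$ for small $p>0$. A two-sided i.i.d. sequence of mechanisms then defines the *stationary cascade*

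$$
v_i=\sum_{j\ge0}s_{i-j}\,a_{i-j+1}^2\cdots a_i^2,\qquad t_i=u_iv_{i-1}, \tag{2}
$$

for which $\mathbb Ev_i^{\pm p}<\infty$ when $p$ is small.

### A. A test on three edges

For a law $P$ of a positive triple $(t_0,t_1,t_2)$, define

$$
F(\xi_0,\xi_1,\xi_2)=\mathbb E_P\Big[t_0^{\,\mathrm i\xi_0}\,t_1^{\,\mathrm i\xi_1}\Big(\frac{t_2}{1+t_1}\Big)^{\mathrm i\xi_2}\Big].
$$

Let $\Delta(P)$ be the $L^2$ norm, under the standard Gaussian measure on $\mathbb R^3$, of

$$
F(\xi_0,\xi_1,\xi_2)F(0,\xi_1,0)-F(\xi_0,\xi_1,0)F(0,\xi_1,\xi_2). \tag{3}
$$

For three consecutive edges in the true direction, (1) gives $t_1=u_1v_0$ and $t_2/(1+t_1)=s_1u_2$. Therefore

$$
F(\xi_0,\xi_1,\xi_2)=\mathbb E\big[t_0^{\mathrm i\xi_0}v_0^{\mathrm i\xi_1}\big]\cdot\mathbb E\big[u_1^{\mathrm i\xi_1}(s_1u_2)^{\mathrm i\xi_2}\big], \tag{4}
$$

and $\Delta=0$ whatever $\mu$ is. We call $\mu$ *balanced* if $\gamma<0$ and $\Delta$ also vanishes for the reversed stationary triple $(t_2,t_1,t_0)$.

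For $N\geq3$, let $\hat P$ be the empirical law of the consecutive triples of $t_1,\dots,t_N$. Define the score

$$
S(t_1,\dots,t_N)=\Delta(\hat P)+N^{-1}\log(1+t_1).
$$

The quantity $\Delta(\hat P)^2$ is a sum of $O(N^4)$ explicit Gaussian integrals. The second term handles the growing regime of [6].

**Rule 2.** Say that $i$ *beats* $j$ if $\operatorname{dist}(i,j)\ge3$ and the path from $i$ to $j$ has a strictly smaller score than its reverse. Let $R(i)$ be the largest distance from $i$ to a vertex that it does not beat. Return a minimizer of $R$.

**Theorem 2.** *Assume (B), and suppose that $\gamma\neq0$ and $\mu$ is not balanced. On every rooted tree, Rule 2 satisfies*

$$
\mathbb P\big(\operatorname{dist}(\hat r,r)\ge k\big)\le C\sum_{j:\operatorname{dist}(r,j)\ge k}e^{-c\operatorname{dist}(r,j)}\le C\,d\,e^{-ck}.
$$

*Proof.* At least one of $r$ and $\hat r$ fails to beat the other. Hence $\operatorname{dist}(\hat r,r)\le\max\{R(\hat r),R(r)\}=R(r)$. By Lemma 4, $r$ fails to beat $j$ with probability at most $Ce^{-c\operatorname{dist}(r,j)}$. Sum over $j$. ∎

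### B. Balanced laws are rigid

We say that $\mu$ *has all moments* if $|a|^{\pm1}$ and $s^{\pm1}$ have moments of every order. For the stationary cascade and integers $m,n\ge0$, define

$$
H(m,n)=\mathbb E\big[t_0^{-m}t_1^{-n}\big],\qquad Q(m,n)=\frac{H(m+1,n)\,H(m,n+1)}{H(m,n)\,H(m+1,n+1)}.
$$

**Theorem 3.** *Suppose $\mu$ is balanced and has all moments. Then $H$ is symmetric, and there is a $b\in(-1,\infty]$ such that*

$$
Q(m,n)=1-\frac1{b+m+n+1}\qquad\text{whenever }m+n\ge1. \tag{5}
$$

*If also the law of $(1/t_0,1/t_1)$ is determined by its moments, then the stationary sequence $(t_i)$ has the same law as its reversal.*

*Proof.* By Lemma 5, $H$ is symmetric, $Q(m,n)=Q_{m+n}$, and $1/Q_{j+1}=2-Q_j$ for $j\ge1$. If $Q_1=1$, then (5) holds with $b=\infty$. Otherwise $1-Q_j$ keeps its sign, because every $Q_j$ is positive, and

$$
\frac1{1-Q_{j+1}}=\frac1{1-Q_j}+1.
$$

This sequence cannot stay negative. So $0<Q_1<1$, and (5) follows.

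Under moment determinacy, the symmetry of $H$ makes $(t_0,t_1)$ exchangeable. Lemma 6 then gives reversibility. ∎

Under the hypotheses of the last statement, the three-edge test misses nothing. If it fails, then no rule for Problem 1 can tell the two ends of a stationary path apart.

**Corollary 1.** *The law $\mu$ is not balanced in either of the following cases.*

1. *It has all moments, $a$ and $s$ are independent, and $s$ is not constant.*
2. *Its support is a compact set as in (A1) that is not variance preserving.*

*Proof.* Suppose $\mu$ is balanced. In case 1, telescoping and (5) give

$$
\frac{H(n,n)}{H(n,0)H(0,n)}=\prod_{0\le k,l<n}\frac1{Q(k,l)}\ge\frac1{Q(0,0)}=:c.
$$

Since $t_1=u_1v_0$, this says

$$
\mathbb E(t_0v_0)^{-n}\ge c\,\mathbb Et_0^{-n}\,\mathbb Ev_0^{-n}. \tag{6}
$$

Let $w=a_0^2v_{-1}$, which is independent of $s=s_0$. Then $t_0=w/s$ and $v_0=w+s$. Use subscripts $\pm$ for essential suprema and infima.

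Since $(t_0v_0)^{-1}\le1/w$, (6) gives $\mathbb Es^n\,\mathbb Ev_0^{-n}\le1/c$. Take $n$th roots and let $n\to\infty$ to get $s_+\le w_-+s_-$. Thus $s_+<\infty$ and $w_->0$. The same limit in (6) now gives

$$
\frac{s_+}{w_-(w_-+s_+)}\ge\frac{s_+}{w_-}\cdot\frac1{w_-+s_-}.
$$

So $s_+\le s_-$, a contradiction.

In case 2, $1/t_i$ is bounded, so Theorem 3 gives reversibility. For large $\ell$, Lemma 1(b) forbids a pattern of $(q_0,q_\ell)$. The construction in Lemma 3, with $B$ so large that $\mathbb P(v_0\le B)>0$, gives the reversed pattern positive probability. This is a contradiction. ∎

Case 1 needs a moment assumption. Let $s\sim\mathrm{Gamma}(\alpha)$ and $a^2\sim\mathrm{Beta}(\alpha',\alpha)$ be independent. Then $v_0\sim\mathrm{Gamma}(\alpha+\alpha')$ and $w\sim\mathrm{Gamma}(\alpha')$. The ratio $w/s$ is independent of the sum $w+s$. Hence the $t_i$ are i.i.d. and $\mu$ is balanced.

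### C. The logarithm is necessary

**Theorem 4.** *Let the mechanisms be i.i.d., with $a>0$ and with $\log a^2+1$, $\log s$ and $\log v_r$ independent standard Gaussians. For every large $d$, there is a tree on which every rule has*

$$
\max_r\ \mathbb P\big(\operatorname{dist}(\hat r,r)\ge c\log d\big)\ge\tfrac12.
$$

*This holds even for rules that know these laws and observe the full covariance matrix.*

Theorem 2 applies to this law, by Corollary 1. Its worst-case error therefore has order exactly $\log d$, and (A1) cannot be dropped from Theorem 1.

*Proof.* Join $J$ paths of $L$ edges, called legs, at a center. Attach any remaining vertices to the center as leaves. Put the root at the tip of a uniformly random leg.

Describe one leg by $(\log v_0,\dots,\log v_L,\log t_1,\dots,\log t_L)$, numbered from tip to center. Let $P_{\rm in}$ and $P_{\rm out}$ be its laws when rooted at the tip and at the center.

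By (1), the map from $\log v_0$ and the pairs $(\log a_i^2,\log s_i)$ to these coordinates is a composition of shears. It has unit Jacobian, and the same is true from the other end. The mechanisms seen from the center are

$$
\bar a_i^2=a_i^2(v_{i-1}/v_i)^2,\qquad \bar s_i=s_iv_{i-1}/v_i.
$$

Comparing the two Gaussian densities bounds the Kullback–Leibler divergence:

$$
d_{kl}(P_{\rm in},P_{\rm out})\le\tfrac12\,\mathbb E_{P_{\rm in}}\Big[(\log v_L)^2+\sum_{i=1}^L\big((\log\bar a_i^2+1)^2+(\log\bar s_i)^2\big)\Big]\le C_0L.
$$

The last step uses $\sup_i\mathbb E(\log v_i)^2<\infty$. This holds because $v_i\ge s_i$ for $i\geq1$, and because $\mathbb Ea^2<1$ keeps $\mathbb Ev_i$ bounded.

The law of the center's variance does not depend on which leg is chosen. Given this variance, the legs and extra leaves are independent. The chosen leg has its conditional law under $P_{\rm in}$, and the others have theirs under $P_{\rm out}$. Compare with the law that keeps the center's marginal and generates every leg outward. By the chain rule, the mutual information between the chosen leg and the covariance is at most $C_0L$.

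Take $L=\lfloor(\log d)/(8C_0)\rfloor$ and $J=\lfloor(d-1)/L\rfloor\ge\sqrt d$. By Fano's inequality, every guess of the leg fails with probability at least $1-(C_0L+\log2)/\log J\ge1/2$. A vertex at distance less than $L$ from the root would identify the leg. ∎

## VI. Empirical root location

Now draw the mechanisms once and observe $n$ conditionally i.i.d. copies of $x$, in arbitrary units. Empirical cascade regression [1] returns a maximum spanning tree of the squared sample correlations. We apply Rule 1 to this tree.

**Corollary 2.** *Assume the hypotheses of Theorem 1 and fix $\ell\ge\ell_0$. Suppose that, given the mechanisms and $v_r$, the errors satisfy $\|z^\top e\|_{\psi_2}\le K\|z^\top e\|_{L^2}$ for all $z$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. There is a $C'$, independent of the tree and of $\delta\in(0,1)$, with the following property. If $n\ge C'\log(d/\delta)$, then with probability at least $1-\delta-Ce^{-ck}$, the procedure returns $T$ and misorients fewer than $k$ edges.*

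*Proof.* Let $z_{ij}$ be one minus the squared correlation of $x_i$ and $x_j$. On the edge into $i$, it equals $s_i/v_i$. By (A1), variances are bounded below, and the variances of neighbors have bounded ratio. So there is a $\kappa>0$ such that $1-z_e\ge\kappa$ and $z_{e'}\ge\kappa z_e$ for adjacent edges $e,e'$.

Let $i$ and $j$ be nonadjacent, and let $e$ be an edge on the path between them. Choose an adjacent edge $e'$ on that path. Since correlations multiply,

$$
z_{ij}\ge z_e+(1-z_e)z_{e'}\ge(1+\kappa^2)z_e. \tag{7}
$$

Fix $\tau\in(0,1)$. Apply the sub-Gaussian covariance bound [16, Theorem 4.6.1] to each whitened pair, and take a union bound. For $n\ge C_K\tau^{-2}\log(d/\delta)$, with probability at least $1-\delta$, every $2\times2$ sample second-moment matrix lies between $1-\tau$ and $1+\tau$ times its mean, in the semidefinite order.

Each $z_{ij}$ is a determinant divided by the product of the diagonal entries. It is therefore estimated within a factor $((1+\tau)/(1-\tau))^2$. For small $\tau$, (7) shows that each non-edge is lighter than every edge on its path in $T$. So $T$ is the unique maximum spanning tree. For small $\tau$, the edge inputs are also within $\eta$ of their true values. Apply Theorem 1. ∎

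## VII. Conclusion

The root of a tree linear cascade is not a function of its correlations, but random mechanisms can reveal it. For bounded, exciting and stable mechanisms that do not share a preserved variance, only a bounded expected number of edges is misoriented, on any tree. For i.i.d. unbounded mechanisms satisfying the hypotheses of Theorem 2, the error is at most logarithmic, and this order is attained.

*a) Limitations and future work:* Rule 1 needs $\ell\ge\ell_0(\Theta)$, and its thresholds are chosen for ease of proof. The constants may be very large. We do not treat $\gamma=0$, and we do not classify balanced laws that lack moments. Vector-valued vertices and general directed acyclic graphs remain open.

## Appendix

### A. Extreme values of bounded cascades

Assume the hypotheses of Theorem 1, and work along a directed path from the root. Subscripts $\pm$ denote the extremes of $|a|$, $s$ and $u$ over $\Theta$.

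For $\theta=(a,s)$, let $f_\theta(v)=a^2v+s$ and $h(\theta)=(1-a^2)/s$. Then $f_\theta(v)-v=s(1-h(\theta)v)$. By (A3), $\max_\Theta h>0$. Define

$$
1/v_*=\max_\Theta h,\qquad 1/v^*=\max\{0,\ \min_\Theta h\}.
$$

Every $\theta\in\Theta$ has $f_\theta(v_*)\ge v_*$. If $v^*<\infty$, then also $f_\theta(v^*)\le v^*$ and $a_+<1$. Since $\Theta$ is not variance preserving, $v_*<v^*$.

With $g(t)=t/(1+t)$ and $g(\infty)=1$, put $q_*=g(u_-v_*)$ and $q^*=g(u_+v^*)$.

**Lemma 1.**

*(a) For each $\eta>0$, there is a constant $i_0$ such that $q_*-\eta\le q_i\le q^*+\eta$ for all $i\ge i_0$.*

*(b) For all large $\ell$, depending only on $\Theta$, and for any root variance, $q_i\ge q^*-2\ell^{-1/2}$ implies $q_{i+\ell}>q_*+2\cdot2^{-\ell^2}$.*

*Proof.* (a) Each $f_\theta$ is affine and increasing, with $f_\theta(0)\ge s_-$ and $f_\theta(v_*)\ge v_*$. So $v_*-f_\theta(v)\le(1-s_-/v_*)(v_*-v)$ on $[0,v_*]$. Induction gives $v_i\ge v_*\big(1-(1-s_-/v_*)^i\big)$. If $v^*<\infty$, it also gives $v_i\le v^*+Ma_+^{2i}$. Now use (1).

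(b) Fix $\kappa>0$ with $v_*+\kappa<v^*$. For large $\ell$, the hypothesis gives $t_i\ge u_+(v_*+\kappa)$, so $v_{i-1}\ge v_*+\kappa$. Since $f_\theta(v)-v_*\ge a^2(v-v_*)$, we get $v_{i+\ell-1}\ge v_*+\kappa a_-^{2\ell}$. Hence $q_{i+\ell}\ge q_*+ca_-^{2\ell}$. This exceeds $q_*+2\cdot2^{-\ell^2}$ for large $\ell$. ∎

The next lemma is a standard drift and minorization argument (compare [17]).

**Lemma 2.** *There is a constant $B$ with the following property. Let $U_1,\dots,U_m$ be open sets that meet $\Theta$. With probability at least $1-Ce^{-cN}$, any given $N$ consecutive edges contain edges $i+1,\dots,i+m$ such that $v_i\le B$ and $\theta_{i+j}\in U_j$ for all $j$. Here $C$ and $c$ may depend on the sets.*

*Proof.* Let $V_i=v_i^p$ and $K_0=s_+^p/(1-\beta)$. By (A3), $\mathbb E(V_{i+1}\mid\mathcal F_i)\le\beta V_i+s_+^p$. Thus $\mathbb E(V_{i+m}\mid\mathcal F_i)\le\beta V_i+K_0$ and $\mathbb EV_i\le M^p+K_0$. Set

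$$
B^p=\frac{2K_0}{1-\beta},\qquad \rho=\prod_j\pi(U_j)>0,\qquad \kappa=\frac\rho{2K_0}.
$$

Cut the edges into blocks of length $m$, and say a block succeeds if it has the required property. Let $W_j$ equal $1+\kappa V$ after $j$ blocks if none has succeeded, and zero otherwise.

Suppose $W_j=1+\kappa V>0$. If $V\le B^p$, the next block succeeds with conditional probability at least $\rho$, by (A2). The conditional mean of $W_{j+1}$ is then at most $1-\rho/2+\kappa\beta V$. If $V>B^p$, it is at most $1+\kappa(1+\beta)V/2$.

In both cases it is at most $\lambda W_j$, for a fixed $\lambda<1$. So the probability that $j$ blocks all fail is at most $\mathbb EW_j\le C\lambda^j$. ∎

**Lemma 3.** *Let $\ell$ be large, depending only on $\Theta$, and let $\eta>0$. With probability at least $1-Ce^{-cN}$, any given $N$ consecutive edges contain edges $i$, $i+\ell$ and $i'$ such that*

$$
q_i<q_*+\eta,\qquad q_{i+\ell}>q^*-\tfrac12\ell^{-1/2},\qquad q_{i'}>q^*-\eta.
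$$

*Proof.* Let $\theta_*$ maximize $h$ and let $\theta^*$ minimize it. Let $\theta_-$ minimize $u$ and let $\theta_+$ maximize it.

The map $f_{\theta_*}$ is a contraction with fixed point $v_*$. From any variance in $[0,B]$, a long run of $\theta_*$ followed by $\theta_-$ produces an edge with $q<q_*+\eta$.

From any variance, $j$ applications of $\theta^*=(a,s)$ give variance at least $s(1+a^2+\dots+a^{2(j-1)})$. This equals $v^*(1-a^{2j})$ if $v^*<\infty$, and it is at least $js$ otherwise. Following with $\theta_+$ produces an edge with $q\ge q^*-C_\Theta/j$. Use $j=\ell-1$ directly after the low edge, and then use a large $j$ to produce $i'$.

We obtain a finite sequence of mechanisms that yields all three strict inequalities from every starting variance in $[0,B]$. By continuity and compactness, they persist when the mechanisms range over small open neighborhoods. Apply Lemma 2. ∎

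### B. Concentration of the path score

**Lemma 4.** *Under the hypotheses of Theorem 2, a path of $N\geq3$ edges from the root satisfies $S(t_1,\dots,t_N)<S(t_N,\dots,t_1)$ with probability at least $1-Ce^{-cN}$.*

*Proof.* Call $Z_N$ *negligible* if $\mathbb P(\|Z_N\|>\delta)$ decays exponentially in $N$ for each $\delta>0$.

A sum of $N$ Hilbert-space martingale differences of norm at most one exceeds $x$ in norm with probability at most $2e^{-x^2/(2N)}$ [18, Theorem 3.5]. Splitting into residue classes gives the following consequence. If uniformly bounded $Y_i$ are $\mathcal F_{i+1}$-measurable and $\mathbb E(Y_i\mid\mathcal F_{i-L})=0$ for a fixed $L$, then their average is negligible.

Let $\Phi(t_0,t_1,t_2)$ collect the integrands of the four factors in (3). We regard it as a $\mathbb C^4$-valued function of $\xi$ in Gaussian $L^2$. Then $\|\Phi\|=2$ and

$$
|\Delta(P)-\Delta(P')|\le2\,\|\mathbb E_P\Phi-\mathbb E_{P'}\Phi\|. \tag{8}
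$$

Changing each $\log t_j$ by at most $\delta$ changes $\Phi$ by at most $2\sqrt6\,\delta\le5\delta$.

*The forward score is negligible.* Let $\bar P$ be the average over $i$ of the conditional laws of $(t_{i-1},t_i,t_{i+1})$ given $\mathcal F_{i-1}$. Each of these factors as in (4), with the same second factor. So $\Delta(\bar P)=0$. By (8) and the martingale bound, $\Delta(\hat P)$ is negligible. So is $N^{-1}\log(1+t_1)$, by (B).

It remains to bound the backward score below by a positive constant plus a negligible term.

*The case $\gamma>0$.* By (1),

$$
\log(1+t_N)\ge\log v_r-\log s_N+\sum_{i\le N}\log a_i^2.
$$

By (B) and Chernoff's bound, the right side divided by $N$ is $\gamma$ plus a negligible term.

*The case $\gamma<0$.* The reversed stationary triple has $\Delta>0$. Let $\Psi_i=\Phi(t_{i+1},t_i,t_{i-1})$. By (8), it suffices to show that the average of the $\Psi_i$ differs negligibly from its stationary mean.

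For $i\ge L$, let $\tilde v_i$ be the sum of the first $L$ terms in (2). Define $\tilde\Psi_i$ from $\tilde t_i=u_i\tilde v_{i-1}$. The finitely many omitted initial indices contribute $O(L/N)$ to the average. Each $\tilde\Psi_i$ depends on a bounded window of mechanisms, so the average of the $\tilde\Psi_i$ differs negligibly from their common mean. That mean tends to the stationary mean as $L\to\infty$. Moreover,

$$
\|\Psi_i-\tilde\Psi_i\|\le5(\delta_{i-2}+\delta_{i-1}+\delta_i),\qquad \delta_i=\min\{1,(v_i-\tilde v_i)/s_i\}.
$$

Fix $\delta>0$. We show that for large $L$, the average of the $\delta_i$ exceeds $3\delta$ with exponentially small probability.

Choose a small $p>0$ with $\beta=\mathbb E|a|^{2p}<1$, and put $s_0=v_r$. Call an interval $\{j,\dots,i\}\subset\{0,\dots,N\}$ *bad* if $i-j\ge L$ and

$$
(s_ja_{j+1}^2\cdots a_i^2)^p>\beta^{(i-j)/2}.
$$

By Markov's inequality, this has probability at most $C\beta^{(i-j)/2}$. Disjoint intervals are bad independently.

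Let $Z$ count the indices at which a bad interval ends. Choosing greedily from the right, we can cover these indices by disjoint bad intervals. Summing over all disjoint families gives

$$
\mathbb E\beta^{-Z/4}\le\prod_I\big(1+\beta^{-|I|/4}\,\mathbb P(I\text{ is bad})\big)\le\exp\big(CN\beta^{L/4}\big).
$$

So $\mathbb P(Z>\delta N)\le e^{-cN}$ for large $L$.

At every other index, $\delta_i\le\min\{1,C\beta^{L/(2p)}/s_i\}$. These upper bounds are i.i.d. and bounded, and their mean is below $\delta$ for large $L$. Hoeffding's inequality completes the proof. ∎

### C. Algebraic structure of balanced laws

**Lemma 5.** *If $\mu$ is balanced and has all moments, then $H$ is symmetric and $Q(m,n)=Q_{m+n}$ depends only on $m+n$. Moreover, $1/Q_{j+1}=2-Q_j$ for $j\ge1$.*

*Proof.* Let $y_i=1/t_i$. The variables

$$
y_i\le\frac1{u_is_{i-1}},\qquad y_2(1+t_1)=\frac1{s_1u_2},\qquad y_0(1+t_1)=y_0+s_0u_1(1+y_0)
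$$

have all positive moments. Their joint moments with complex exponents are holomorphic in each exponent on the right half-plane, and continuous up to the imaginary axis. So the vanishing of (3), in both directions, extends one exponent at a time to these half-planes.

Consequently there are positive numbers $G_k(n)$ and $G'_m(n)$ such that, for all integers $m,n,k\ge0$,

$$
\begin{aligned}
\mathbb E\big[y_0^my_1^ny_2^k(1+t_1)^k\big]&=H(m,n)\,G_k(n),\\
\mathbb E\big[y_0^my_1^ny_2^k(1+t_1)^m\big]&=G'_m(n)\,H(n,k).
\end{aligned}
$$

Let the two outer exponents differ by $j$, and expand $(1+t_1)^j$. For $n\ge j$, this gives

$$
G'_{k+j}(n)\,H(n,k)=\sum_{l=0}^j\binom jl H(k+j,n-l)\,G_k(n-l), \tag{9}
$$

$$
H(k,n)\,G_{k+j}(n)=\sum_{l=0}^j\binom jl G'_k(n-l)\,H(n-l,k+j). \tag{10}
$$

*Symmetry.* Define

$$
\kappa_k(n)=\frac{H(k,n)}{H(n,k)},\qquad\lambda_k(n)=\frac{\kappa_k(n)}{\kappa_{k+1}(n)},\qquad J_k(n)=H(k+1,n)\,G_k(n)>0.
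$$

The case $j=0$ gives $G'_k=\kappa_kG_k$. For $j=1$, equations (9) and (10) become

$$
\begin{aligned}
H(k,n)\,G_{k+1}(n)&=\lambda_k(n)J_k(n)+\lambda_k(n)J_k(n-1)\\
&=\lambda_k(n)J_k(n)+\lambda_k(n-1)J_k(n-1).
\end{aligned}
$$

So $\lambda_k(n)$ does not depend on $n$. Stationarity gives $\kappa_k(0)=\kappa_0(n)=1$. Hence $\lambda_k\equiv1$ and $\kappa_k\equiv1$. Thus $H$ and $Q$ are symmetric, and $G'=G$.

*Recursion.* Let $A_k(n)=H(k+1,n)/H(k,n)$, so that $Q(k,l)=A_k(l)/A_k(l+1)$. The case $j=1$ gives

$$
J_{k+1}(n)=A_k(n)A_{k+1}(n)\big(J_k(n)+J_k(n-1)\big).
$$

Fix $k,l\ge0$ and put $n=l+2$. Abbreviate $X=Q(k+1,l+1)$, $Y=Q(k,l+1)$ and $Y'=Q(k+1,l)$. We compute $H(k,n)G_{k+2}(n)/A_{k+1}(n)$ in two ways. Using $j=1$ twice gives

$$
J_k(l+2)+J_k(l+1)+XY\big(J_k(l+1)+J_k(l)\big).
$$

Using $j=2$ gives

$$
J_k(l+2)+2XJ_k(l+1)+XY'J_k(l).
$$

Subtract, and divide by $XJ_k(l+1)$. With $\rho=J_k(l)/J_k(l+1)>0$,

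$$
1/X+Y-2+\rho\,(Y-Y')=0.
$$

Interchanging $k$ and $l$ fixes $X$ and swaps $Y$ with $Y'$. So for some $\rho'>0$,

$$
1/X+Y'-2+\rho'(Y'-Y)=0.
$$

The difference of these equations is $(1+\rho+\rho')(Y-Y')=0$. Hence $Y=Y'$ and $1/X=2-Y$, which are the two remaining claims. ∎

**Lemma 6.** *Under (B), if $\mu$ is balanced and the stationary pair $(t_0,t_1)$ is exchangeable, then the stationary sequence is reversible.*

*Proof.* By (B), the characteristic functions of $\log t_1$ and $\log u_1$ are real analytic. Their zeros are therefore isolated.

For any bounded measurable function $\psi$ of $(t_1,\dots,t_{N-2})$, the factorization behind (4) gives

$$
\mathbb E\Big[\psi\,t_{N-1}^{\mathrm i\xi}\Big(\frac{t_N}{1+t_{N-1}}\Big)^{\mathrm i\zeta}\Big]\,\mathbb E\big[t_1^{\mathrm i\xi}\big]
=\mathbb E\big[\psi\,t_{N-1}^{\mathrm i\xi}\big]\,\mathbb E\Big[t_1^{\mathrm i\xi}\Big(\frac{t_2}{1+t_1}\Big)^{\mathrm i\zeta}\Big]. \tag{11}
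$$

This determines the law of $N$ consecutive terms from the laws of $N-1$ terms and of two terms. By induction, it suffices to show that the reversed sequence also satisfies (11).

Fix $\xi$ and $\zeta$. Let $W=t_1^{\mathrm i\xi}\big(t_0/(1+t_1)\big)^{\mathrm i\zeta}$ and $Z=W\,\mathbb E[t_1^{\mathrm i\xi}]-t_1^{\mathrm i\xi}\,\mathbb EW$. Balance says that, for all real $\omega$,

$$
0=\mathbb E\big[Zt_2^{\mathrm i\omega}\big]=\mathbb E\big[Zv_1^{\mathrm i\omega}\big]\,\mathbb E\big[u_2^{\mathrm i\omega}\big].
$$

By continuity and Fourier uniqueness, $\mathbb E(Z\mid v_1)=0$. The sequence $t_2,t_3,\dots$ is a function of $v_1$ and of mechanisms independent of $(Z,v_1)$. Hence $\mathbb E[Z\,\psi(t_2,t_3,\dots)]=0$ for every bounded measurable $\psi$. This is (11) for the reversed sequence. ∎
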